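# Krylov Subspace Methods Are Nearly Instance Optimal for Nonconvex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the randomized Krylov subspace method for trust-region and cubic-regularized quadratics with arbitrary algorithms, one instance at a time. The competitor may be randomized and adaptive, and may know the instance up to a change of basis. Suppose it reaches accuracy $\varepsilon$ with $T$ matrix-vector products, on an instance whose eigenvalues have multiplicity at least eight. We prove that the Krylov subspace generated by the linear term and one Gaussian vector then contains an $O(\varepsilon)$-solution after $O(T\log(2+\nu))$ steps, where $\nu$ is the number of negative eigenvalues. For an arbitrary instance, the same holds when the competitor runs on eight copies of the matrix. There is no assumption on dimension, conditioning, eigengap or accuracy. The result includes the hard case and the eigenvector problem.

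## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be symmetric, possibly indefinite, and let $b\in\mathbb R^d$. We study the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\quad f(x):=\tfrac12x^TAx+b^Tx+\mathsf{reg}(\|x\|). \tag{P}
$$

In the *trust-region* problem, $\mathsf{reg}(s)$ is $0$ for $s\le R$ and $+\infty$ otherwise. In the *cubic-regularized* problem, $\mathsf{reg}(s)=\rho s^3/3$ with $\rho>0$. These are the subproblems of second-order methods for nonlinear optimization [8, 11], where $A$ is a Hessian available through products $v\mapsto Av$.

The standard large-scale solver [14, 8] minimizes $f$ over $\mathcal K_t(A,b)=\operatorname{span}\{b,Ab,\dots,A^{t-1}b\}$. It can fail in the "hard case," where $b$ is orthogonal to the lowest eigenspace. Carmon and Duchi [6, 7] repair this by adding a random vector:

$$
\hat x_t\in\operatorname*{argmin}\{f(x):x\in\mathcal K_t(A,b)+\mathcal K_t(A,u)\},\qquad u\sim N(0,I). \tag{1}
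$$

This costs $2t$ products, and they prove that the error decays as $t^{-2}\log^2d$.

Such rates describe the worst spectrum. On a given problem, the speed of (1) depends on clusters, gaps, outliers and the position of $b$. Larger blocks, deflation, restarts or randomized preconditioners might exploit these features much better. We show that, as measured by matrix-vector products, they cannot.

### 1.1 Outline of methods and our contribution

**An instance-wise comparison.** We give the competitor $A$ and $b$ in full, and hide only a random orthogonal change of basis. Theorem 3.1 shows that (1) matches its accuracy up to a constant, using $O(\log(2+\nu))$ times as many products. The overhead is constant when $A$ has a bounded number of negative eigenvalues.

The competitor's instance must have eigenvalue multiplicities of at least eight. Replacing $(A,b)$ by $(A\oplus\cdots\oplus A,\,(b,0,\dots,0))$ always achieves this. It preserves the eigenvalues, the weights of $b$ on them, and the optimal value. Thus guarantees for any algorithm in terms of gaps, clusters, spectral decay or dimension transfer to (1), with eigenvalue counts multiplied by eight.

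**Deleting eigenvalues.** Delete two copies of an eigenvalue $\lambda$ from an instance and run a $T$-query algorithm on what remains. The first two moments of its output are exactly polynomials in $\lambda$ of degree $O(T)$. We turn these polynomials into Krylov vectors.

**Negative curvature without a gap.** Second moments yield a polynomial that is nonnegative on the spectrum, whereas a Krylov vector requires a square. This is the main difficulty. We resolve it by moving spare eigenvalues to the nodes of a Gauss quadrature rule, a change that the algorithm barely notices.

### 1.2 Prior work

For deterministic algorithms, the resisting oracle of Nemirovski and Yudin [16] reduces matrix-vector methods to Krylov methods. Carmon and Duchi [6] use it to prove worst-case lower bounds for (P). It does not cover randomized algorithms, which the hard case requires.

Kuczyński and Woźniakowski [15] analyze the randomly started Lanczos method. Simchowitz, El Alaoui and Recht [18] prove a randomized lower bound of order $\log d/\sqrt{\mathrm{gap}}$ for spiked Wigner matrices, when $d$ is polynomially large in $1/\mathrm{gap}$. Braverman et al. [5] prove an $\Omega(d)$ bound for Wishart matrices. Both arguments rely on a particular ensemble.

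The closest work is the reduction of Chewi et al. [10], developed in [2, 12]. It simulates $T$ adaptive queries by a block Krylov space of dimension about $T^2$. It therefore gives no information beyond $T\approx\sqrt d$, and the general lower bound in [12] assumes $d\gtrsim T^6$. We avoid this quadratic loss.

Near instance optimality of the Lanczos method for matrix functions [17] concerns a different benchmark, the best vector in the Krylov space. Our benchmark follows order-oblivious instance optimality [1], with rotations in place of permutations. Our use of polynomials is modeled on the polynomial method of query complexity [3]. For a single quadratic form, our deletion identity is the knot insertion formula for B-splines [4].

### 1.3 Paper organization

Section 2 fixes notation and the query model. Section 3 derives the main theorem from a comparison for linear systems and one for curvature. Sections 4 and 5 prove these comparisons, and Section 6 discusses limitations. Three technical proofs appear in the appendices.

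## 2 Preliminaries and solution structure

**Notation.** The letter $C$ denotes universal constants that may change between occurrences. For $H\succeq0$ we write $\|x\|_H^2=x^THx$. The nuclear norm is $\|\cdot\|_*$.

An *instance* is a pair $(H,b)$ with $H$ symmetric. For an eigenvalue $\lambda$, let $n_\lambda$ be its multiplicity and $b_\lambda$ the norm of the projection of $b$ on its eigenspace. Set

$$
\sigma_b=\sum_\lambda b_\lambda^2\delta_\lambda,\qquad \sigma_{\rm tr}=\sum_\lambda n_\lambda\delta_\lambda,\qquad \mathcal R(p,\sigma)=\frac{\int\lambda p^2\,d\sigma}{\int p^2\,d\sigma},
$$

with $\mathcal R=\infty$ if the denominator vanishes. Eigenvectors orthogonal to $b$ are *spare*.

### 2.1 Characterization of solutions

A feasible point $x_\star$ solves (P) if and only if there is $\mu\ge0$ with

$$
H:=A+\mu I\succeq0,\qquad Hx_\star=-b,
$$

where $\mu(R-\|x_\star\|)=0$ for the trust-region problem and $\mu=\rho\|x_\star\|$ for the cubic one [11, Ch. 7; 8, Thm. 3.1]. Expanding the square gives

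$$
f(x)-f(x_\star)=\tfrac12\|x-x_\star\|_H^2+\psi(\|x\|), \tag{2}
$$

where $\psi(s)=\mathsf{reg}(s)-\mathsf{reg}(\|x_\star\|)-\frac\mu2(s^2-\|x_\star\|^2)$. In both problems $\psi\ge0$, $\psi(\|x_\star\|)=0$, and

$$
0\le\psi(s')-\psi(s)\le\tfrac\mu2(s^2-s'^2)\qquad\text{for }0\le s'\le s\le\|x_\star\|. \tag{3}
$$

Put $\bar x=-H^\dagger b$. The conjugate gradient (CG) iterate $y$ minimizes $\|y-\bar x\|_H$ over $\mathcal K_t(H,b)=\mathcal K_t(A,b)$. We use two standard facts. First, $\bar x-y=q(H)\bar x$, where $q(0)=1$ and all roots of $q$ are positive. Second, $\|y\|\le\|\bar x\|\le\|x_\star\|$ [19, Thm. 2.1].

### 2.2 The query model

To run a *$T$-query algorithm* on $(A,b)$, we draw a Haar orthogonal matrix $Q$. The algorithm receives $\tilde b=Qb$ and makes $T\ge1$ products with $\tilde A=QAQ^T$. Its queries and output are Borel functions of $\tilde b$, the earlier answers and a random seed. These functions may be designed for the given $(A,b,\mathsf{reg})$.

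We evaluate an output $\tilde x$ in the original coordinates, as $x=Q^T\tilde x$. A guarantee that holds for every rotation of $(A,b)$ holds in this model. Products with $A$ and with $H$ are equivalent.

## 3 Instance optimality

The *$k$-fold replica* of $(A,b)$ is $(A\oplus\cdots\oplus A,(b,0,\dots,0))$ with $k$ summands.

**Theorem 3.1.** *Let $(A,b)$ be any instance of (P). Choose $k\in\{1,\dots,8\}$ so that every eigenvalue of the $k$-fold replica has multiplicity at least $8$. Suppose some $T$-query algorithm, run on the replica, returns an $\varepsilon$-suboptimal point with probability at least $1/2$, where $\varepsilon>0$. Let $\nu$ be the number of negative eigenvalues of $A$.*

*Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, the iterates (1) for $(A,b)$ satisfy*

$$
f(\hat x_t)-f(x_\star)\le\frac{C\varepsilon}{\delta^{3}}\qquad\text{for all } t\ge C\,T\log(2+\nu).
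$$

The proof uses two comparisons. In both, $H\succeq0$ has all multiplicities at least $8$, and the algorithm runs on $(H,b)$.

**Proposition 3.2 (linear systems).** *Let $b\in\operatorname{range}(H)$. Suppose a $T$-query algorithm with bounded output $x$ achieves $\|x-\bar x\|_H^2\le E$ with probability at least $1/2$. Then some polynomial $q$ of degree at most $CT$ satisfies $q(0)=1$ and $\|q(H)\bar x\|_H^2\le CE$.*

**Proposition 3.3 (curvature).** *Let $\theta>0$. Suppose a $T$-query algorithm outputs, with probability at least $1/4$, a vector $v\ne0$ with $\|v\|_H^2\le\theta\|v\|^2$. Let $N=\sigma_{\rm tr}([0,2\theta])$. Then some polynomial $p$ of degree at most $CT\log N$ satisfies*

$$
\min\{\mathcal R(p,\sigma_b),\mathcal R(p,\sigma_{\rm tr})\}\le C\theta .
$$

### 3.1 Proof of Theorem 3.1

Identify $\mathbb R^d$ with the first block of the replica. Then $x_\star$ solves the replica with the same $\mu$, and we write $H$ for both shifted matrices. By (2), a successful output $x$ satisfies $\|x-x_\star\|_H^2\le2\varepsilon$ and $\psi(\|x\|)\le\varepsilon$. Successful outputs form a bounded set, so we may assume the output is always bounded.

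**The quadratic term.** By Proposition 3.2, a CG iterate $y$ of order at most $CT$ satisfies

$$
\|y-x_\star\|_H^2\le E,\qquad \|x-y\|_H^2\le E\ \text{ for every successful }x,
$$

where $E=C\varepsilon$. It remains to correct the norm of $y$.

Take a median of $\|x-y\|^2$ conditional on success. If it is zero, then $y$ is $\varepsilon$-suboptimal and we are done. Otherwise write it as $E/\theta$. This has two consequences.

* With probability at least $1/4$, the vector $v=x-y$ is nonzero and $\|v\|_H^2\le\theta\|v\|^2$. This vector can be computed with $CT$ queries.
* Some successful $x$ satisfies $\|x-y\|^2\le E/\theta$. Fix such an $x$.

Let $s=\min\{\|x\|,\|x_\star\|\}$, so that $\psi(s)\le\varepsilon$. If $\|y\|\ge s$ or $\mu=0$, then (2) and (3) show that $y$ is $C\varepsilon$-suboptimal. Otherwise define

$$
\tau=\min\{\theta,\mu/4\},\qquad w_0=(H+\tau I)^{-1}y,\qquad \eta=y^Tw_0=\|w_0\|^2_{H+\tau I}.
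$$

Since $\|x-y\|_{H+\tau I}^2\le2E$, Cauchy–Schwarz gives

$$
\Delta:=s^2-\|y\|^2\le2y^T(x-y)+\|x-y\|^2\le2\sqrt{2E\eta}+E/\tau. \tag{4}
$$

Suppose $w$ lies in the subspace in (1) and $2y^Tw+\|w\|^2\ge\Delta$. Then $\|y+\alpha w\|=s$ for some $\alpha\in[0,1]$, and (2) gives

$$
f(\hat x_t)-f(x_\star)\le E+\|w\|_H^2+\varepsilon. \tag{5}
$$

**Case 1: $\eta\ge4E/\tau^2$.** Here $\Delta\le4\sqrt{E\eta}$. Let $q$ be the residual polynomial of $y$. Its roots are positive, so $\kappa=(1-1/q(-\tau))/\tau$ lies in $[0,1/\tau]$. The polynomial $(q(\lambda)-1)/\lambda+\kappa q(\lambda)$ vanishes at $-\tau$. Hence

$$
w_1=(H+\tau I)^{-1}\big(y+\kappa q(H)b\big)
$$

lies in $\mathcal K_t(A,b)$, and

$$
\|w_1-w_0\|_{H+\tau I}\le\kappa\|q(H)\bar x\|_H\le\sqrt E/\tau\le\sqrt\eta/2 .
$$

Therefore $y^Tw_1\ge\eta/2$ and $\|w_1\|_H\le\frac32\sqrt\eta$. Apply (5) to $w=4\sqrt{E/\eta}\,w_1$, which has $\|w\|_H^2\le36E$.

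**Case 2: $\eta<4E/\tau^2$.** Here $\Delta\le7E/\tau$. If $\tau=\mu/4$, then (3) gives $\psi(\|y\|)\le\varepsilon+14E$, and $y$ suffices.

Otherwise $\tau=\theta<\mu/4$, so every eigenvalue of $H$ in $[0,2\theta]$ comes from a negative eigenvalue of $A$. Proposition 3.3 applies with $N\le8\nu$. Replication changes neither quotient in its conclusion, so we return to $\mathbb R^d$.

If $\mathcal R(p,\sigma_b)\le C\theta$, take $w_2=p(H)b$. Otherwise take $w_2=p(H)u$. For weights $a_i\ge0$ summing to one,

$$
\mathbb P\Big(\sum_ia_iu_i^2\le\gamma\Big)\le e^{1/2}\prod_i(1+a_i/\gamma)^{-1/2}\le\sqrt{e\gamma}.
$$

Apply this to $\|w_2\|^2$ with $\gamma=\delta^2/(4e)$, and apply Markov's inequality to $\|w_2\|_H^2$. For either choice of $w_2$, with probability at least $1-\delta$ we have $w_2\ne0$ and $\|w_2\|_H^2\le C\theta\delta^{-3}\|w_2\|^2$.

Take $w=\pm\sqrt\Delta\,w_2/\|w_2\|$, with the sign chosen so that $y^Tw\ge0$. Then $\|w\|_H^2\le CE/\delta^3$, and (5) completes the proof. ∎

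### 3.2 An example: the logarithm in the hard case

Theorem 3.1 turns a calculation about (1) into a lower bound for all algorithms. For example, the $T^{-2}\log^2d$ rate of [7] is sharp throughout the range $\log d\lesssim T\le d^{0.99}$.

**Corollary 3.4.** *If $d\ge CT$, there is a trust-region instance of dimension at most $d$, with $\|A\|\le1$ and $R=1$, on which every $T$-query algorithm has error at least $C^{-1}\min\{1,T^{-2}\log^2(d/T)\}$ with probability greater than $1/2$.*

*Proof.* Let $t=\Theta(T)$ be the order given by Theorem 3.1 for $\nu=1$. Put $M=\lfloor(d/8-1)/t\rfloor\ge16$ and $\sqrt\gamma=\min\{\frac12,\frac{\log M}{16t}\}$. Let $a_1,\dots,a_t$ be the extreme points of the Chebyshev polynomial of degree $t-1$ on $[\gamma,1]$. Their Lagrange basis satisfies $\sum_j|L_j(-\gamma)|\le e^{4t\sqrt\gamma}\le M^{1/4}$.

Take $b=0$. Let $A$ have the eigenvalue $-\gamma$ once and each $a_j$ with multiplicity $M$. Write $u_0,u_1,\dots,u_t$ for the corresponding parts of $u$. By interpolation and Cauchy–Schwarz, $x^TAx\ge0$ on $\mathcal K_t(A,u)$ whenever

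$$
u_0^2\sum_jL_j(-\gamma)^2/\|u_j\|^2\le1 .
$$

The left side has mean at most $\sqrt M/(M-2)<1/3$. So (1) has error $\gamma/2$ with probability at least $2/3$. Apply Theorem 3.1 with $k=8$ and $\delta=1/2$. ∎

## 4 Polynomial structure of adaptive algorithms

### 4.1 Deleting an eigenvalue

Consider an algorithm that outputs a bounded scalar $F$ and a bounded vector $v$. Let $\alpha$ be an eigenvalue of the instance. If $b_\alpha>0$, let $e_\alpha$ be the normalized projection of $b$ on the eigenspace. If $\alpha$ has spare eigenvectors, let $\bar\Pi_\alpha$ be the projector on their span, divided by its rank. Define

$$
\begin{aligned}
P&=\mathbb E F,& M_\alpha&=\mathbb E[v^Te_\alpha],\\
V_\alpha&=\mathbb E[v^T\bar\Pi_\alpha v],&\Sigma_{\alpha\beta}&=\mathbb E[(v^Te_\alpha)(v^Te_\beta)]-\mathbb 1_{\alpha=\beta}V_\alpha .
\end{aligned}
$$

The expected squared norm of $v$ in the eigenspace of $\alpha$ is

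$$
\Sigma_{\alpha\alpha}+n_\alpha V_\alpha, \tag{6}
$$

where $\Sigma_{\alpha\alpha}:=0$ if $b_\alpha=0$.

Fix a *parent* instance whose dimension exceeds that of the algorithm's input by two. An eigenvalue $\lambda$ is *removable* if it has two orthonormal spare eigenvectors. Deleting them gives the *child at $\lambda$*. Write $P(\lambda)$, $M_\alpha(\lambda)$, $V_\alpha(\lambda)$ and $\Sigma_{\alpha\beta}(\lambda)$ for the moments of the same algorithm run on this child.

**Proposition 4.1.** *For a $T$-query algorithm, each function below agrees with a polynomial in $\lambda$ of degree at most $2T+3$, at all removable $\lambda$ where it is defined:*

1. $P(\lambda)$, $M_\alpha(\lambda)$, $V_\alpha(\lambda)$ *and* $\Sigma_{\alpha\beta}(\lambda)$, *for fixed* $\alpha,\beta$;
2. $M_\lambda(\lambda)/b_\lambda$, $V_\lambda(\lambda)$ *and* $\Sigma_{\lambda\beta}(\lambda)/b_\lambda$, *for fixed* $\beta$.

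Appendix A gives the proof. In a Gaussian transform of the observations, each eigenvector contributes a factor $\det\Theta(\lambda)^{-1/2}$, where $\Theta$ is a linear matrix pencil of size $O(T)$. Deleting two of them multiplies the transform by the polynomial $\det\Theta(\lambda)$.

### 4.2 Localization

The functions in part 2 have the form of Krylov vectors, but each coordinate comes from a different child. The next lemma controls such a diagonal.

**Lemma 4.2.** *Let $\Lambda\subset\mathbb R$ be finite with $|\Lambda|>m\ge1$, and let $z=\min\Lambda$. There are $\ell>0$ and a polynomial $\phi$ of degree less than $2m$, with $\phi(z)=1$, that have the following properties.*

*(i) We have $0\le\phi(\lambda)\le(1+\frac{\lambda-z}{2\ell})^{-1}$ on $\Lambda$, and $\phi(\lambda)\ge1-\frac{\lambda-z}\ell$ on $[z,z+\ell]$.*

*(ii) Let $Z$ be a polynomial of degree at most $m$, valued in a normed space, with $\|Z\|\le1$ on $\Lambda$. Then $\|Z^{(j)}(z)\|\le\ell^{-j}$ for all $j$. Some such scalar $Z$ has $|Z'(z)|=1/\ell$.*

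*(iii) Suppose also that the values of $Z$ are vectors or matrices with rows indexed by a subset of $\Lambda$, and that the norm is $\ell_1$, $\ell_2$ or nuclear. Let $\hat Z$ have as its row $\lambda$ the row $\lambda$ of $\phi(\lambda)^2Z(\lambda)$. Then $\|\hat Z\|\le255$.*

See Appendix B for the proof. We call $\ell$ the *scale* of $\Lambda$. For scalar $Z$ as in (ii), Taylor expansion gives

$$
|Z^{(j)}(\zeta)|\le\ell^{-j}e^{|\zeta-z|/\ell}\qquad(\zeta\in\mathbb C). \tag{7}
$$

### 4.3 Proof of Proposition 3.2

Form the parent by adding two spare eigenvectors with eigenvalue $0$, and let $\Lambda$ be its spectrum. Every point of $\Lambda$ is removable, and the child at $0$ is the given instance. Put $m=2T+5$. If $|\Lambda|\le m$, choose $q$ to vanish on $\Lambda\setminus\{0\}$. Otherwise apply Lemma 4.2.

All children share the value $b^TH^\dagger b$. On every child, one extra query therefore decides the event

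$$
\mathcal S=\{x^THx+2b^Tx+b^TH^\dagger b\le E\}=\{\|x-\bar x\|_H^2\le E\}.
$$

Take $F=\mathbb 1_{\mathcal S}$ and $v=\mathbb 1_{\mathcal S}x$. For $b_\alpha>0$ define

$$
Z_\alpha(\lambda)=\sqrt\alpha\,\big(M_\alpha(\lambda)+b_\alpha P(\lambda)/\alpha\big).
$$

This is the mean of $\mathbb 1_{\mathcal S}\sqrt\alpha\,e_\alpha^T(x-\bar x)$ on the child at $\lambda$. By Jensen's inequality, $\|Z(\lambda)\|_2\le\sqrt E$ on $\Lambda$.

By Proposition 4.1, $Z$ has degree at most $m$, and $M_\lambda(\lambda)=b_\lambda W(\lambda)$ for a polynomial $W$ of degree at most $m$. Set

$$
q(\lambda)=\phi(\lambda)^2\,\frac{P(\lambda)+\lambda W(\lambda)}{P(0)} .
$$

Then $q(0)=1$. Since $P(0)\ge1/2$, Lemma 4.2(iii) gives $\|q(H)\bar x\|_H=\|\hat Z\|_2/P(0)\le510\sqrt E$. ∎

## 5 Curvature and the hard case

The polynomial $r(\lambda)=V_\lambda(\lambda)$ describes the part of the output that comes from the algorithm's own randomness. We would like to write $r=p^2$ and use $p(H)u$. However, $r$ is only known to be nonnegative at eigenvalues. It could remove an eigenvalue of large multiplicity with a simple root, where $p^2$ must pay for a double root.

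### 5.1 A square root lemma

It is enough to enforce nonnegativity at one chosen point in each spectral gap near the origin. The polynomial may depend on the chosen points.

Fix $c=1/32$. For $\xi\ge\min\Lambda$, the *source* of $\xi$ is the largest point of $\Lambda$ not exceeding $\xi$. A set is *separated* if its points have distinct sources.

**Lemma 5.1.** *There is a universal $c_0>0$ for which the following holds. Let $\Lambda,m,\phi$ be as in Lemma 4.2, with $z=0$ and $\ell=1$. Let $\sigma$ give mass at least $1$ to each point of $\Lambda$ and no mass elsewhere. Let $N\ge2$ and $0<\theta\le c_0$.*

*Call a polynomial $r$ of degree at most $m$ admissible if $0\le r\le1$ on $\Lambda$ and*

$$
\int\lambda\phi^2r\,d\sigma\le2040\,\theta,\qquad\int_{[0,c]}r\,d\sigma\ge\frac1{40},\qquad\max_{[0,c]}r\ge\frac1{40N}.
$$

*Suppose that for every separated $Y\subset[0,c]$, some admissible $r$ is nonnegative on $Y$. Then $\mathcal R(p,\sigma)\le C\theta$ for some $p$ of degree at most $Cm\log N$.*

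Appendix C gives the proof.

### 5.2 Proof of Proposition 3.3

With one extra query, the algorithm checks its output. It normalizes $v$ on success and returns $0$ otherwise. On every input we then have $\|v\|\in\{0,1\}$ and $v^THv\le\theta$. On a positive semidefinite input, a successful $v$ has at least half its squared norm on eigenvalues at most $2\theta$. We call these eigenvalues *low*. Since $H$ has a low eigenvalue, $N\ge8$.

Let $m=2T+5$ and let $\Lambda$ be the spectrum of $H$. For low $z\in\Lambda$, put $\Lambda_z=\Lambda\cap[z,\infty)$. If some $|\Lambda_z|\le m$, the polynomial with roots $\Lambda_z\setminus\{z\}$ has $\mathcal R(p,\sigma_{\rm tr})\le2\theta$. We may therefore assume that each $\Lambda_z$ has a scale $\ell_z$.

**Moment bounds.** Let $\mathcal I$ be the given instance, or a modification in which some eigenvalues each move four spare eigenvectors to a new positive eigenvalue. This leaves $\sigma_b$ unchanged. Throughout, $n_\lambda$ denotes the original multiplicity.

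Fix a low $z\in\Lambda$, and take $\phi$ from Lemma 4.2 for $\Lambda_z$. Form the parent by adding to $\mathcal I$ two spare eigenvectors at $z$. Its child at $z$ is $\mathcal I$. In every child, each $\alpha\in\Lambda$ has at least $n_\alpha-7\ge n_\alpha/8$ spare dimensions. With $D=\operatorname{diag}(\alpha)$, every child therefore satisfies

$$
\sum_{\alpha\in\Lambda}n_\alpha\alpha V_\alpha\le8\theta,\qquad
\|D^{1/2}\Sigma\|_*\le\mathbb E\big[\|v\|_H\|v\|\big]+\sum_\alpha\sqrt\alpha\,V_\alpha\le2\sqrt\theta .
$$

Let $r$ be the polynomial that agrees with $V_\lambda(\lambda)$. It lies in $[0,1]$ at every eigenvalue of $\mathcal I$. Let $\hat\Sigma$ have entries $\phi(\lambda)^2\Sigma_{\lambda\beta}(\lambda)$, with rows restricted to $\lambda\ge z$. Proposition 4.1 and Lemma 4.2(iii) give

$$
\sum_{\lambda\in\Lambda_z}n_\lambda\lambda\phi(\lambda)^2r(\lambda)\le2040\,\theta,\qquad\|D^{1/2}\hat\Sigma\|_*\le510\sqrt\theta. \tag{8}
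$$

By part 2 of Proposition 4.1, every vector in the range of $\hat\Sigma$ has entries $b_\lambda p(\lambda)$ for a polynomial $p$ of degree at most $5m$.

Let $\ell$ be the scale of $\Lambda$, and let $c_1\le c_0$ be a small universal constant.

**Case 1: $\theta\ge c_1\ell$.** Take $\mathcal I$ unmodified. The low eigenvalues carry expected squared norm at least $1/8$. By (6), some low $z$ has $\Sigma_{zz}+n_zV_z\ge n_z/(8N)$. Use this $z$ in (8).

If $V_z\ge1/(16N)$, take $\sigma=\sigma_{\rm tr}$ and $p=\phi r$, noting that $p^2\le\phi^2r$ on $\Lambda$. Otherwise $\Sigma_{zz}\ge1/(16N)$; take $\sigma=\sigma_b$, and let $p$ represent column $z$ of $\hat\Sigma$. In both cases $p^2\sigma$ has mass at least $(16N)^{-2}$ at $z$, and $\int_{[z,\infty)}\lambda p^2d\sigma\le C\theta$.

Since $0\le\phi\le1/2$ on $\Lambda\cap[z+2\ell_z,\infty)$, taking $j=\lceil\log_2(16N)\rceil$ gives

$$
\mathcal R(p\phi^j,\sigma)\le z+2\ell_z+C\theta .
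$$

To bound $\ell_z$, apply (7) for $\Lambda_z$ to the extremal polynomial of Lemma 4.2(ii) for $\Lambda$. This gives $1/\ell\le e^{2\theta/\ell_z}/\ell_z$. Hence $\ell_z\le\max\{2\theta,e\ell\}\le C\theta$, which settles this case.

**Case 2: $\theta<c_1\ell$.** Take $z=\min\Lambda$. Let $Y\subset[z,z+c\ell]$ be separated. Construct $\mathcal I$ by moving four spare eigenvectors to each $\xi\in Y\setminus\Lambda$ from its source.

*The algorithm still succeeds on $\mathcal I$.* Move two eigenvectors at a time. The instances before and after a move are children of one parent, in which all of $\Lambda$ is removable. By Proposition 4.1 and (7), a move of length $h$ changes the success probability by at most $2h/\ell$. Separation makes the total length at most $2c\ell$. So the algorithm succeeds on $\mathcal I$ with probability at least $\frac14-4c=\frac18$.

*The diagonal retains the low mass.* Let $n'_\alpha\ge4$ be the multiplicities in $\mathcal I$, and put

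$$
Z_\alpha(\lambda)=\Sigma_{\alpha\alpha}(\lambda)+n'_\alpha V_\alpha(\lambda).
$$

Each child has at least $n'_\alpha-3\ge n'_\alpha/4$ spare dimensions at $\alpha$. Thus $\|Z\|_1\le5$ on $\Lambda$. By (6), $\sum_{\alpha\text{ low}}Z_\alpha(z)\ge1/16$. Taylor expansion and Lemma 4.2(ii) give

$$
\sum_{\alpha\text{ low}}|Z_\alpha(\alpha)-Z_\alpha(z)|\le5(e^{2\theta/\ell}-1).
$$

Now return the moved multiplicities to their sources. The intervals joining low points of $Y$ to their sources have total length at most $2\theta$, and $|r'|\le2/\ell$ on them. For $c_1$ small enough we obtain

$$
\sum_{\lambda\in\Lambda\text{ low}}\big(\Sigma_{\lambda\lambda}(\lambda)+n_\lambda r(\lambda)\big)\ge\frac1{16}-5(e^{2\theta/\ell}-1)-\frac{16\theta}\ell\ge\frac1{20}. \tag{9}
$$

*Conclusion.* Suppose that for some $Y$ the $\Sigma$ terms in (9) sum to at least $1/40$. Since $\phi^2\ge1/2$ at low eigenvalues, $\|\hat\Sigma\|_*\ge1/80$. Let $\vartheta$ be the least Rayleigh quotient of $D$ on the range of $\hat\Sigma$. Then $\hat\Sigma^TD\hat\Sigma\succeq\vartheta\hat\Sigma^T\hat\Sigma$, so $\|D^{1/2}\hat\Sigma\|_*\ge\sqrt\vartheta\|\hat\Sigma\|_*$. By (8), $\vartheta\le C\theta$. This gives a polynomial of degree at most $5m$ with $\mathcal R(p,\sigma_b)\le C\theta$.

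Otherwise, for every separated $Y$, the $r$ terms in (9) sum to at least $1/40$. In particular $r\ge1/(40N)$ at some low eigenvalue. In the variable $(\lambda-z)/\ell$, (8) shows that $r$ is admissible for $\sigma_{\rm tr}$ with parameter $\theta/\ell$. It is nonnegative on $Y$ because the points of $Y$ are eigenvalues of $\mathcal I$. Lemma 5.1 gives $\mathcal R(p,\sigma_{\rm tr})\le z+C\theta$, and $z\le2\theta$. ∎

## 6 Discussion

### 6.1 Comparison to convex optimization and the eigenvector problem

When $A\succeq0$, the proof never uses $u$. The deterministic subspace $\mathcal K_t(A,b)$ then matches every randomized competitor up to constants.

When $b=0$ and $A$ has a negative eigenvalue, the trust-region problem asks for a vector of nearly minimal Rayleigh quotient. Theorem 3.1 then compares single-vector Lanczos with all algorithms at every accuracy. This includes accuracies at which no individual eigenvector can be identified.

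### 6.2 Limitations

For a matrix with simple eigenvalues, the competitor runs on the replica. We do not prove the comparison with a competitor running in the original dimension, because our argument needs spare eigenvectors. We also do not know whether the factor $\log(2+\nu)$ is necessary.

The theorem counts products in exact arithmetic and does not supply a stopping rule. Block methods and preconditioners may still have advantages in parallelism, memory or stability. We have not optimized the constants.

## References

[1] P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 2017.

[2] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[4] W. Boehm. Inserting new knots into B-spline curves. *Computer-Aided Design*, 1980.

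[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[6] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *NeurIPS*, 2018.

[7] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 2020.

[8] C. Cartis, N. I. M. Gould and P. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Part I. *Math. Program.*, 2011.

[9] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[11] A. R. Conn, N. I. M. Gould and P. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[12] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

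[13] W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford, 2004.

[14] N. I. M. Gould, S. Lucidi, M. Roma and P. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.*, 1999.

[15] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] M. Schweitzer. Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. arXiv:2503.04427.

[18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[19] T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM J. Numer. Anal.*, 1983.

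## A Proof of Proposition 4.1

Let $m=2T+3$, and let $d$ be the dimension of the children. Conditioning on the seed, we may assume the algorithm is deterministic.

In the rotated coordinates, each function in the proposition has the form $\mathbb E_\lambda\langle\Phi,\Omega_\lambda\rangle$. Here $\mathbb E_\lambda$ refers to the law $\mathbb P_\lambda$ of the rotated child $(\tilde H,\tilde b)$. The algorithm computes $\Phi\in\{F,v,vv^T\}$. The factor $\Omega_\lambda$ is a bounded Borel function of $(\tilde H,\tilde b)$, namely the rotated version of one of

$$
1,\qquad e_\alpha,\qquad\bar\Pi_\alpha,\qquad e_\alpha e_\beta^T-\mathbb 1_{\alpha=\beta}\bar\Pi_\alpha. \tag{10}
$$

In part 2 we set $\alpha=\lambda$ and divide by $b_\lambda$ where indicated.

Let $(c_\lambda)$ satisfy $\sum_\lambda c_\lambda\lambda^j=0$ for $0\le j\le m$. By linear duality, it suffices to show $\sum_\lambda c_\lambda\mathbb E_\lambda\langle\Phi,\Omega_\lambda\rangle=0$. Let $\mathfrak m$ be any one entry of the signed measure $\sum_\lambda c_\lambda\Omega_\lambda\,d\mathbb P_\lambda$. We show that $\mathfrak m$ annihilates every bounded function computable with $T$ queries.

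**Nonadaptive queries.** Fix $U\in\mathbb R^{d\times T}$. We claim that the image of $\mathfrak m$ under $(\tilde H,\tilde b)\mapsto(\tilde HU,\tilde b)$ is zero. Its Fourier transform at $(W,w)$ is

$$
\int\exp\big(i\operatorname{tr}(W^T\tilde HU)+iw^T\tilde b\big)\,d\mathfrak m. \tag{11}
$$

Let $B\in\mathbb R^{d\times k}$ be an orthonormal basis for the span of $U$, $W$, $w$, and the at most two coordinate vectors that select the entry of $\Omega_\lambda$. Then $k\le m$. The integral (11) involves only the compressions of $\tilde H$, $\tilde b$ and $\Omega_\lambda$ by $B$.

The frame $Q^TB$ has the law of $G(G^TG)^{-1/2}$, where $G\in\mathbb R^{d\times k}$ is standard Gaussian. For a child $(H,b)$, the compressions of $\tilde H$ and $\tilde b$ are thus fixed functions of

$$
\mathsf S=(G^TG,\ G^THG,\ G^Tb).
$$

Let $\omega_\lambda$ be the expression in (10) with $e_\alpha$ replaced by $G^Te_\alpha$ and $\bar\Pi_\alpha$ by $G^T\bar\Pi_\alpha G$. The compression of $\Omega_\lambda$ is linear in $\omega_\lambda$, with coefficients depending only on $G^TG$. Hence (11) vanishes provided that

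$$
\sum_\lambda c_\lambda\,\mathbb E_\lambda[\omega_\lambda;\ \mathsf S\in\cdot\,]=0. \tag{12}
$$

To handle the unbounded coefficients, restrict to $G^TG\succeq\gamma I$ and let $\gamma\downarrow0$. The compressions themselves are bounded.

The measure in (12) has exponential moments, so it is determined by its Laplace transform near zero. For small symmetric $S_0,S_1$ and a vector $s$, tilt the law of $G$ by

$$
\exp\big(-\tfrac12\langle S_0,G^TG\rangle-\tfrac12\langle S_1,G^THG\rangle+s^TG^Tb\big).
$$

Put $\Theta(\alpha)=I+S_0+\alpha S_1$, and use an eigenbasis containing the vectors $e_\alpha$. Under the tilt, the rows of $G$ are independent Gaussians. A row with eigenvalue $\alpha$ has covariance $\Theta(\alpha)^{-1}$. Its mean is $b_\alpha\Theta(\alpha)^{-1}s$ for the row $e_\alpha$, and zero for a spare row.

For the child at $\lambda$, the total mass of the tilt is $\Psi\det\Theta(\lambda)$, where

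$$
\Psi=\prod_\alpha\det\Theta(\alpha)^{-n_\alpha/2}\exp\big(\tfrac12b_\alpha^2\,s^T\Theta(\alpha)^{-1}s\big)
$$

uses the multiplicities of the parent and does not depend on $\lambda$. The tilted means of the four expressions corresponding to (10) are

$$
1,\qquad b_\alpha\Theta(\alpha)^{-1}s,\qquad\Theta(\alpha)^{-1},\qquad b_\alpha b_\beta\,\Theta(\alpha)^{-1}ss^T\Theta(\beta)^{-1}.
$$

The transform thus depends on $\lambda$ through $\det\Theta(\lambda)$ in part 1, and through $\det\Theta(\lambda)\,\Theta(\lambda)^{-1}=\operatorname{adj}\Theta(\lambda)$ in part 2. The dependence is linear, and both are polynomials of degree at most $k\le m$. So $(c_\lambda)$ annihilates the transform. This proves (12) and the claim.

**Adaptive queries.** Suppose first that each query map takes countably many values. For a possible query sequence $U$, consider the output multiplied by the indicator that the algorithm asks exactly $U$. This is a bounded Borel function of $(\tilde HU,\tilde b)$, so its $\mathfrak m$-integral is zero. Summing over $U$ proves the assertion.

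Suppose next that the query maps and the bounded output map are continuous. Round each query to the grid $n^{-1}\mathbb Z^d$. As $n\to\infty$, the queries converge pointwise by induction on their index, and so does the output. Dominated convergence proves the assertion.

Finally, take Borel maps. Push $|\mathfrak m|$ forward to the history preceding each query and the output. By the theorems of Lusin and Tietze, each map agrees with a continuous map outside a set of measure $\gamma$, and the bound on the output can be preserved. The two algorithms have identical runs outside a set of $|\mathfrak m|$-measure $(T+1)\gamma$. Let $\gamma\downarrow0$. ∎

## B Proof of Lemma 4.2

Translate so that $z=0$. By the alternation theorem [9, Ch. 3], the monic polynomial of degree $m$ with least maximum modulus on $\Lambda$ attains this modulus with alternating signs at points $a_0<\dots<a_m$ of $\Lambda$. Its roots $\zeta_i$ all lie in $(a_0,a_m)$. Its modulus is strictly decreasing on $(-\infty,a_0]$, so $a_0=0$. Define

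$$
\Gamma(\lambda)=\prod_i(1-\lambda/\zeta_i),\qquad\frac1\ell=\sum_i\frac1{\zeta_i},\qquad\phi(\lambda)=\frac{\ell\,(1-\Gamma(\lambda)^2)}{2\lambda}.
$$

Then $|\Gamma|\le1$ on $\Lambda$, $\Gamma(a_i)=(-1)^i$, and $\phi(0)=1$. Rescale so that $\ell=1$.

**(i)** On $[0,1]$ we have $1-\lambda\le\Gamma\le e^{-\lambda}$, which gives $1-\lambda\le\phi\le1-\lambda/2$. On $\Lambda\cap[1,\infty)$ we have $0\le\phi\le1/(2\lambda)$. Both upper bounds are at most $(1+\lambda/2)^{-1}$.

**(ii)** We use the classical interpolation proof of Markov's endpoint inequality. The nodes $a_i$ are nonnegative, so their Lagrange basis satisfies $(-1)^{i+j}L_i^{(j)}(0)\ge0$. Hence

$$
\|Z^{(j)}(0)\|\le\sum_i|L_i^{(j)}(0)|=|\Gamma^{(j)}(0)|\le\Big(\sum_i\zeta_i^{-1}\Big)^j=1 .
$$

Equality holds for $Z=\Gamma$ and $j=1$.

**(iii)** In each of the three norms, left multiplication by a diagonal matrix has norm at most its largest entry in modulus.

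Let $x\in\{1,2,4,\dots\}$ and $n=6x$. Let $Z_n$ be the Taylor polynomial of $Z$ of degree $n$. By (ii),

$$
\sum_{j>n}\frac{x^j\|Z^{(j)}(0)\|}{j!}\le\sum_{j>n}(ex/j)^j\le1 .
$$

So $\|Z_n\|\le2$ on $\Lambda\cap[0,x]$. Choose $n+1$ nodes in this set that maximize the modulus of the Vandermonde determinant, or all its points if there are fewer. Their Lagrange basis is bounded by $1$ on the set.

Interpolate $Z_n$ at these nodes, and treat the Taylor tail term by term. It follows that the array whose row $\lambda$ is row $\lambda$ of $Z(\lambda)$ for $\lambda\le x$, and zero otherwise, has norm at most $2(n+1)+1\le15x$.

By (i), $\phi^2\le1$ on $\Lambda\cap[0,1]$ and $\phi^2\le16/x^2$ on $\Lambda\cap(x/2,x]$. Summing gives $\|\hat Z\|\le15+\sum_{i\ge1}240\cdot2^{-i}=255$. ∎

## C Proof of Lemma 5.1

Let $\sigma'$ be the restriction of $\sigma$ to $[0,c]$. There $\phi^2\ge1/2$, so every admissible $r$ has $\int\lambda r\,d\sigma'\le C\theta$.

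Let $\pi_k$ be the monic orthogonal polynomials of $\sigma'$, the last of which vanishes on its support. Each minimizes $\int\pi^2d\sigma'$ among monic polynomials of its degree. Let $k$ be the first index with

$$
\int\pi_k^2\,d\sigma'\le\theta .
$$

Since $\sigma'(\{0\})\ge1>\theta$, we have $k\ge1$.

**Step 1: $k\le C\log N$.** Fix an admissible $r_0$, and a point $z_0\in[0,c]$ with $r_0(z_0)\ge1/(40N)$. By (7), $|r_0|\le e^3$ on the disk $|\zeta-z_0|\le2$.

Let $B$ be the real monic polynomial formed from the roots of $r_0$ within distance $1$ of $z_0$. By Jensen's formula, its degree $j$ is at most $C\log N$. On the circle $|\zeta-z_0|=2$ we have $|B|\ge1$, so $|r_0/B|\le e^3$ throughout the disk. Also $|r_0/B|\ge1/(40N)$ at $z_0$.

The function $3-\log|r_0/B|$ is nonnegative and harmonic on the unit disk about $z_0$. By Harnack's inequality, it is at most three times its central value within distance $1/2$ of $z_0$. Thus

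$$
|B|\le CN^3|r_0|\qquad\text{on }[0,c]. \tag{13}
$$

Since $|B|\le2^j$ on $[0,c]$,

$$
\int\lambda^{2i}B^2\,d\sigma'\le c^{2i-1}\,2^j\,CN^3\int\lambda r_0\,d\sigma'\le\theta
$$

for some $i\le C\log N$. The polynomial $\lambda^iB$ is monic, so $k\le i+j\le C\log N$.

A monic polynomial of degree $j$ reaches modulus at least $(h/4)^j$ on every interval of length $h$. So (13) also gives a point

$$
x_0\in[c/16,c/8]\qquad\text{with}\qquad|r_0(x_0)|\ge N^{-C}. \tag{14}
$$

**Step 2: the smallest Gauss node is $O(\theta)$.** Let $\xi_1<\dots<\xi_k$ be the roots of $\pi_k$. They lie in $[0,c]$ and form a separated set. This is clear if they are the atoms of $\sigma'$. Otherwise, the polynomial $\pi_k^2/((\lambda-\xi_i)(\lambda-\xi_{i+1}))$ integrates to zero by orthogonality and does not vanish at every atom. So an atom lies strictly between $\xi_i$ and $\xi_{i+1}$.

By hypothesis, some admissible $r$ is nonnegative at all the $\xi_i$. Gauss quadrature [13, §1.4] provides positive weights $\omega_i$ such that every polynomial $g$ satisfies

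$$
\Big|\int g\,d\sigma'-\sum_i\omega_ig(\xi_i)\Big|\le\frac{\max_{[0,c]}|g^{(2k)}|}{(2k)!}\int\pi_k^2\,d\sigma' .
$$

Take $g=(\lambda-\xi_1)r$. It is nonnegative at the nodes, and (7) gives $|g^{(2k)}|\le2(2k+1)$ on $[0,c]$. Therefore

$$
\xi_1\int r\,d\sigma'\le\int\lambda r\,d\sigma'+3\theta .
$$

Since $\int r\,d\sigma'\ge1/40$, we get $\xi_1\le C\theta$. For $c_0$ small enough, $\xi_1\le c/32\le x_0/2$.

Put $\pi=\pi_k/(\lambda-\xi_1)$. Orthogonality gives $\mathcal R(\pi,\sigma')=\xi_1$. Since $\pi$ is monic of degree $k-1$, the choice of $k$ gives $\int\pi^2d\sigma'>\theta$. By Markov's inequality,

$$
\int_{[0,x_0]}\pi^2\,d\sigma'\ge\theta/2. \tag{15}
$$

**Step 3: removing the spectrum beyond $c$.** Let $\chi_0$ be the multiple of $r_0\phi^{n+2}$ with $\chi_0(x_0)=1$, where $n\ge k$. For $\lambda\in\Lambda$ with $\lambda>c$,

$$
\frac{\phi(\lambda)}{\phi(x_0)}\le\frac1{(1+\lambda/2)(1-c/8)}\le\frac1{1+\lambda/4},\qquad|\pi(\lambda)|\le\lambda^{k-1},\qquad\phi(\lambda)^2r_0(\lambda)\le C\theta .
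$$

The last bound uses admissibility and $\sigma(\{\lambda\})\ge1$. Combining these bounds with (14) and $\int\lambda\phi^2r_0\,d\sigma\le C\theta$ gives

$$
\int_{\lambda>c}\lambda\pi^2\chi_0^2\,d\sigma\le N^C\theta^2\,4^{2k}(1+c/4)^{-2(n-k)}\le\theta^2 \tag{16}
$$

for some $n\le C\log N$.

We now make this multiplier monotone on $[0,c]$. Write $\chi_0(\lambda)=\prod_i(1-w_i(\lambda-x_0))$ with $w_i\in\mathbb C$. Replace each $w_i$ by its nearest point in the real interval $[0,1/(c-x_0)]$, and call the result $\chi$. For $\lambda\ge c$, the number $1/(\lambda-x_0)$ lies in this interval, so $|\chi(\lambda)|\le|\chi_0(\lambda)|$. Moreover, $\chi$ is nonnegative and nonincreasing on $[0,c]$, and $\chi\ge1$ on $[0,x_0]$.

Take $p=\pi\chi$, which has degree at most $Cm\log N$. Reweighting a measure by a nonincreasing function cannot increase its mean, so $\mathcal R(p,\sigma')\le\xi_1$. By (15), $\int p^2d\sigma\ge\theta/2$. Together with (16), this gives

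$$
\mathcal R(p,\sigma)\le\xi_1+\frac{\theta^2}{\theta/2}\le C\theta. \qquad∎
$$
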